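# How many projections does a monotone linear projection equation need?

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the equation $u=P_\Omega[u-(Mu+q)]$, where $M$ is a known positive semidefinite matrix, possibly nonsymmetric and singular, and the convex set $\Omega$ is accessible only through projections. Only projections are counted. We show that their number is governed by an integer $h(M)$, defined by the angles between $u$ and $Mu$. Given a bound on the norm of a solution, $O((h+1)\log(1/\varepsilon))$ projections yield residual $\varepsilon$ for every $\Omega$. If $h$ exceeds an absolute constant, then, as $\varepsilon\to0$ and in the worst case over $q$ and $\Omega$, deterministic methods need order $h\log(1/\varepsilon)$ projections and randomized methods need at least order $(h/\log h)\log(1/\varepsilon)$. These bounds hold for each individual matrix in its own dimension. In the limit of many copies of a positive definite matrix, we also find the exact optimal error of deterministic methods. It is attained by one of He's methods with the best scaling and relaxation factor 2.

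*Mathematics Subject Classification:* 90C33, 65K15, 68Q25

## 1. Introduction

Let $\Omega\subset\mathbb R^n$ be nonempty, closed and convex, and let $q\in\mathbb R^n$. Let $M\in\mathbb R^{n\times n}$ be positive semidefinite in the sense that $u^TMu\ge0$ for all $u$; symmetry is not assumed. The linear projection equation

$$u=P_\Omega[u-(Mu+q)] \tag{1}$$

has the same solutions as the variational inequality

$$u\in\Omega,\qquad (v-u)^T(Mu+q)\ge0\quad\text{for all }v\in\Omega. \tag{2}$$

It covers monotone linear complementarity problems, convex quadratic programs and bilinear saddle point problems. Accuracy is measured by the residual

$$e(u)=u-P_\Omega[u-(Mu+q)]. \tag{3}$$

He [10] proposed the search directions $Qe(u)$, with $Q$ one of $I$, $M^{-1}$, $I+M^{-1}$ and $(I+M)^{-1}$. The last choice, his Method 4, applies to nonsymmetric matrices. He proved linear convergence when $M$ is positive definite or $\Omega$ is an orthant, and he expected the Newton-like directions to help substantially on ill-conditioned problems.

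Without constraints, Newton's method solves (1) in one step if $M$ is nonsingular. We ask how much of this survives a general constraint. If every operation with $M$ is free, how many projections are needed, and which property of $M$ decides?

**Definition.** The *angle index* $h(M)$ is the largest integer $k\ge1$ for which some $k$-dimensional subspace $U$ satisfies

$$u^TMu<\frac1k\,\|u\|\,\|Mu\|\qquad\text{for all }u\in U\setminus\{0\}. \tag{4}$$

If there is no such $k$, then $h(M)=0$.

We prove that $O(h(M)+1)$ projections per digit of accuracy always suffice. For every matrix whose index exceeds an absolute constant, no deterministic method has a better asymptotic order in the worst case, and randomization can save at most a factor $O(\log h(M))$.

Earlier upper bounds are of two kinds. He's Method 4 is a form of Douglas–Rachford splitting [12]. The sharp rates of this iteration are known in terms of extreme constants, such as those of strong monotonicity and cocoercivity [6]. Cutting plane methods need $O(n\log(1/\varepsilon))$ steps regardless of conditioning [11, 15]. For smooth minimization the two approaches have been combined, giving roughly the better of the two bounds [3] or, when only a few variables are treated by cuts, their product [7, 21]. Here the two costs add.

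The lower bounds in [2, 5, 16] concern an unknown matrix accessed through products. Those in [17, 20, 22] concern fixed point maps, proximal maps and pairs of subspaces, in a dimension that grows with the number of steps. In our setting the matrix is prescribed and known, so the same finitely many dimensions must remain difficult at every accuracy.

Sect. 2 explains the index. Sect. 3 states the main theorem and proves the matrix lemmas behind it. The method is analysed in Sect. 4, and the two lower bounds are proved in Sects. 5 and 6. Sect. 7 gives the exact result for repeated matrices, including products of convex sets.

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, and $a_+=\max\{a,0\}$. Logarithms are natural. Auxiliary symbols are local to their sections.

## 2. Motivation

Our starting point is He's inequality [10, Theorem 1]. If $u^*$ solves (1), then for all $u\in\mathbb R^n$

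$$(u-u^*)^T(I+M^T)e(u)\ge\|e(u)\|^2+(u-u^*)^TM(u-u^*).$$

Multiplying $M$ and $q$ by $\alpha>0$ does not change the solutions. Let $e_\alpha$ be the residual of the scaled equation, and put $z=(I+\alpha M)u$ and $z^*=(I+\alpha M)u^*$. Then

$$(z-z^*)^Te_\alpha(u)\ge\|e_\alpha(u)\|^2+\alpha(u-u^*)^TM(u-u^*). \tag{5}$$

This can be used in two ways. If the last term is at least $\delta\|z-z^*\|^2$, the step $z\mapsto z-e_\alpha(u)$ gains a digit in $O(1/\delta)$ projections. If the last term is dropped, (5) is a cutting plane, and cuts in $k$ dimensions gain a digit in $O(k)$ projections.

In directions where $Mu$ is almost perpendicular to $u$, no scaling makes the last term large. Condition (4) balances the number of such directions against the cosine of the angle. The smallest such cosine is the quantity studied by Gustafson [9].

Some examples show how the index behaves.

(i) Condition (4) excludes null vectors of $M$. Hence $h(M)\le\operatorname{rank}M$, with equality if $M$ is skew-symmetric.

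(ii) Intersecting $U$ with $\ker(M-M')$ gives $|h(M)-h(M')|\le\operatorname{rank}(M-M')$.

(iii) If $H$ is symmetric positive definite with condition number $\kappa$, then $\|u\|\|Hu\|\le\sqrt\kappa\,u^THu$, so $h(H)\le\sqrt\kappa$. A quadratic program with Hessian $H$, a convex constraint $x\in X$ and $m$ linear inequalities has the form (1) with
$$M=\begin{pmatrix}H&-A^T\\A&0\end{pmatrix},\qquad\Omega=X\times\mathbb R^m_+ .$$
Comparing $M$ with $\operatorname{diag}(H,\|H\|I)$ in (ii) gives $h(M)\le2m+\sqrt\kappa$ for every $A$.

(iv) Let $M$ be block diagonal with blocks $\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$. All its eigenvalues equal 1, and its condition number is below 6. Yet the vectors $(1,-1)$ in the separate blocks show that $h(M)\ge n/2$. For nonsymmetric matrices, good eigenvalues and good conditioning therefore do not make (1) easy.

## 3. The main theorem

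A *method* is given $M$, $q$ and $\varepsilon$. It may perform arbitrary measurable computations, but it learns about $\Omega$ only by evaluating $P_\Omega$ at points of its choice. We call these points *queries* and their projections *answers*.

A pair $(q,\Omega)$ is *admissible* if (1) has a solution of norm at most 1. Any other known bound reduces to this one by scaling. Let $N(M,\varepsilon)$ be the least number of projections with which a deterministic method finds a point with $\|e(u)\|\le\varepsilon$ for every admissible pair. Define $N_{\rm ran}(M,\varepsilon)$ likewise for randomized methods that succeed with probability at least $1/2$ on every admissible pair.

**Theorem 1.** *There are absolute constants $c,C,h_0>0$ with the following property. Let $M$ be positive semidefinite, $h=h(M)$ and $0<\varepsilon<1$. Then*

$$N_{\rm ran}(M,\varepsilon)\le N(M,\varepsilon)\le C(h+1)\log\frac{2+\|M\|}{\varepsilon}. \tag{6}$$

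*If $h\ge h_0$, then, with a constant $C_M$ depending only on $M$,*

$$N(M,\varepsilon)\ge c\,h\log\frac1\varepsilon-C_M, \tag{7}$$

$$N_{\rm ran}(M,\varepsilon)\ge c\,\frac h{\log h}\log\frac1\varepsilon-C_M. \tag{8}$$

We need three facts from linear algebra.

**Lemma 1.** *Let $S$ be a quadratic form on an $m$-dimensional Euclidean space, and let $\lambda$ be its $\lceil m/2\rceil$-th smallest eigenvalue. Then $S(u)=\lambda\|u\|^2$ on a subspace of dimension $\lceil m/2\rceil$.*

*Proof.* In an orthonormal eigenbasis, pair the vectors of the $i$-th smallest and $i$-th largest eigenvalues. Each resulting plane contains a unit vector with $S=\lambda$. Add the middle eigenvector if $m$ is odd. The chosen vectors are orthogonal both for $S$ and for the inner product. □

**Lemma 2.** *Let $M$ be positive definite and let $h\ge h(M)$ be an integer. There are $\alpha\in[\,1/\|M\|,\|M^{-1}\|\,]$ and an orthogonal projector $P$ with $\dim\ker P\le2h$ such that*

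$$\alpha u^TMu\ge\frac{\|P(I+\alpha M)u\|^2}{2h+4}\qquad\text{for all }u. \tag{9}$$

*Proof.* Consider the forms
$$Q_\alpha(u)=2\alpha u^TMu-\frac{\|u\|^2+\alpha^2\|Mu\|^2}{h+1},\qquad S_\alpha(u)=\|u\|^2-\alpha^2\|Mu\|^2 .$$
Suppose that, for every $\alpha$ in the stated interval, $Q_\alpha$ is negative definite on some subspace $W$ of dimension $2h+1$. Let $\lambda(\alpha,W)$ be the middle eigenvalue of $S_\alpha$ on $W$.

This eigenvalue is never zero. Otherwise Lemma 1 gives an $(h+1)$-dimensional subspace of $W$ on which $\|u\|=\alpha\|Mu\|$. There $Q_\alpha(u)<0$ is exactly (4) with $k=h+1$, which is impossible.

For fixed $\alpha$, the possible subspaces $W$ form a connected set. Indeed, let $\Pi$ project onto the negative eigenspace of $Q_\alpha$. The form remains negative definite on $(\Pi+t(I-\Pi))W$ for $0\le t\le1$, and the Grassmannian of the negative eigenspace is connected. Thus the sign of $\lambda(\alpha,W)$ depends only on $\alpha$. It is locally constant, because the same $W$ serves for nearby $\alpha$. But $S_\alpha\ge0$ at the left end of the interval and $S_\alpha\le0$ at the right end, a contradiction.

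Hence some $Q_\alpha$ is nonnegative on a subspace of codimension at most $2h$. With $z=(I+\alpha M)u$, the inequality $Q_\alpha(u)\ge0$ reads $\alpha u^TMu\ge\|z\|^2/(2h+4)$. So $\alpha u^TMu$, as a nonnegative form in $z$, has at most $2h$ eigenvalues below $1/(2h+4)$. Let $P$ be the spectral projector of the remaining eigenvalues. □

**Lemma 3.** *Let $M$ be positive semidefinite with $h=h(M)\ge2$. There are a subspace $U_0$ of dimension $\lceil h/8\rceil$, an isometry $J:U_0\to U_0^\perp$, and numbers $\nu>0$ and $0\le\mu\le2/h$ such that*

$$Mx=\nu(\mu x+Jx)\qquad\text{for all }x\in U_0. \tag{10}$$

*Proof.* Start with the subspace in (4). Apply Lemma 1 to $\|Mx\|^2$, and then to $x^TMx$. Next pass to a subspace of at least half the remaining dimension on which the skew form $x^T(M-M^T)x'$ vanishes. On the resulting space,
$$\|Mx\|=\lambda\|x\|,\qquad x^TMx'=\lambda'x^Tx',\qquad0\le\lambda'<\lambda/h.$$
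Put $\nu=(\lambda^2-\lambda'^2)^{1/2}$, $\mu=\lambda'/\nu$ and $Jx=(Mx-\lambda'x)/\nu$. □

## 4. The method and its contractive property

Suppose first that we can evaluate a map $g$ satisfying

$$(z-z^*)^Tg(z)\ge\|g(z)\|^2+\delta\|P(z-z^*)\|^2\qquad\text{for all }z. \tag{11}$$

Here $\|z^*\|\le R$, $0<\delta\le1/4$, and $P$ is a known orthogonal projector whose kernel $V$ has dimension $k$. We seek a point with $\|g(z)\|\le\eta$, where $0<\eta\le R$. The following method combines centres of gravity [8, 15] in $V$ with the quadratic localization of geometric descent [4] in $V^\perp$.

**Method.** Put $p=6/\delta$ and $\varphi_0(y)=\delta(4R^2-\|y\|^2)$. For $t=0,1,\dots$ proceed as follows.

1. For $v\in V$, let $y_t(v)$ maximize $\varphi_t$ over $v+V^\perp$, and let $A_t(v)$ be the maximum. Set
$$Z_t=\int_VA_t(v)_+^p\,dv,\qquad z^t=\frac1{Z_t}\int_Vy_t(v)A_t(v)_+^p\,dv.$$
2. Evaluate $g^t=g(z^t)$, and stop if $\|g^t\|\le\eta$.
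3. Set
$$\varphi_{t+1}(y)=\min\left\{\varphi_t(y),\ (z^t-y)^Tg^t-\tfrac12\|g^t\|^2-\delta\|P(y-z^t)\|^2\right\}.$$

If $k=0$, integration means evaluation at zero. Each function $\varphi_t+\delta\|P\cdot\|^2$ is concave, so the maximizers exist and are unique.

By (11), $\varphi_t(z^*+v)\ge\delta\eta^2$ whenever $v\in V$ and $\|v\|\le\eta/4$. Also $\varphi_t\le4\delta R^2$, and $\varphi_t$ is positive only inside the ball of radius $2R$. Hence, until the method stops,

$$Z_t\ge\left(\frac\eta{8R}\right)^{2p+k}Z_0>0,\qquad\|z^t\|\le2R. \tag{12}$$

**Theorem 2.** *Under (11), each completed step satisfies $Z_{t+1}\le\frac45Z_t$. The method stops after at most $1+5(k+12/\delta)\log(8R/\eta)$ evaluations of $g$.*

*Proof.* For $\tau\in\mathbb R$ define
$$B(v,\tau)=\sup\{\varphi_t(y):y\in v+V^\perp,\ (y-z^t)^Tg^t\ge\tau\},\qquad S(\tau)=\frac1{Z_t}\int_VB(v,\tau)_+^p\,dv.$$
The function $B$ is jointly concave, so $B_+^p$ is log-concave. Marginals of log-concave functions are log-concave [18], and hence so is $S$.

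Draw $v$ with density $(A_t)_+^p/Z_t$ and put $X=(y_t(v)-z^t)^Tg^t$. Then $\mathbb EX=0$ and $S(\tau)\ge\Pr(X\ge\tau)$. The latter inequality implies $\Pr(S(X)\le s)\le s$ for $0\le s\le1$. Jensen's inequality now gives

$$\log S(0)\ge\mathbb E\log S(X)\ge\int_0^1\log s\,ds=-1. \tag{13}$$

Next fix $v$ for which both $B(v,0)$ and $A_{t+1}(v)$ are positive. Let $y^+$ and $y'$ be the respective maximizers. By Step 3,
$$(y^+-y')^Tg^t\ge(z^t-y')^Tg^t\ge A_{t+1}(v)+\tfrac12\|g^t\|^2\ge\|g^t\|\sqrt{2A_{t+1}(v)}.$$
Thus $\|y^+-y'\|^2\ge2A_{t+1}(v)$. Evaluating $\varphi_t$ at the midpoint gives
$$A_t(v)\ge\frac{B(v,0)+A_{t+1}(v)}2+\frac\delta4\|y^+-y'\|^2\ge\left(1+\frac\delta2\right)\min\{B(v,0),A_{t+1}(v)\}.$$
Neither $B(v,0)$ nor $A_{t+1}(v)$ ever exceeds $A_t(v)$, and $(1+\delta/2)^p\ge8$. Consequently, for every $v$,
$$B(v,0)_+^p+A_{t+1}(v)_+^p\le\tfrac98A_t(v)_+^p.$$
Integration and (13) give $Z_{t+1}/Z_t\le9/8-\exp(-1)<4/5$. The bound on the number of evaluations follows from (12). □

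*Proof of (6).* Put $\Lambda=2+\|M\|$ and $\tilde M=M+(\varepsilon/4)I$. By the triangle inequality, (4) for $\tilde M$ implies (4) for $M$, so $h(\tilde M)\le h$.

Let $\tilde u$ solve (1) with $\tilde M$, and let $u^*$ be a solution for $M$ with $\|u^*\|\le1$. Adding the two variational inequalities gives $\tilde u^T(u^*-\tilde u)\ge0$. Hence $\|\tilde u\|\le1$.

Apply Lemma 2 to $\tilde M$. It gives $P$ and $\alpha$ with $1/\Lambda\le\alpha\le4/\varepsilon$. For $z=(I+\alpha\tilde M)u$, let $g(z)=\tilde e_\alpha(u)$ be the scaled residual for $\tilde M$. One evaluation costs one projection. By (5) and (9), condition (11) holds with
$$\delta=\frac1{2h+4},\qquad k\le2h,\qquad R=\frac{5\Lambda}\varepsilon.$$

Run the method with $\eta=\varepsilon^2/(60\Lambda^2)$, and let $u$ correspond to its last point. By (5) and (12), $(\alpha\varepsilon/4)\|u-\tilde u\|^2\le3R\eta$, whence $\|u\|\le2$.

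Adding the characterizing inequalities of the two projections in $\tilde e_1=\tilde e_1(u)$ and $\tilde e_\alpha=\tilde e_\alpha(u)$ gives $(\tilde e_1-\tilde e_\alpha/\alpha)^T(\tilde e_1-\tilde e_\alpha)\le0$. Therefore $\|\tilde e_1\|\le\max\{1,1/\alpha\}\|\tilde e_\alpha\|\le\Lambda\eta$, and
$$\|e(u)\|\le\Lambda\eta+\tfrac\varepsilon4\|u\|\le\varepsilon.$$
Theorem 2 gives (6). □

## 5. The lower bound for deterministic methods

In this section and the next, $h_0$ is a sufficiently large absolute constant. We first fix coordinates for both proofs.

In Lemma 3, choose a unit vector $u_0\in U_0$. Put $U=U_0\cap u_0^\perp$ and $k=\dim U=\lceil h/8\rceil-1$, so that $\mu\le1/k$. Take $q=\nu u_0$. All our sets lie in
$$E=U\oplus JU\oplus\mathbb Ru_0,$$
whose elements we write as $(x,y,\tau)\in\mathbb R^k\times\mathbb R^k\times\mathbb R$. Since $P_\Omega=P_\Omega P_E$, queries may be assumed to lie in $E$. By (10), for $u=(c,0,\tau)$ the component of $Mu+q$ in $E$ is $\nu f(u)$, where

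$$f(u)=(\mu c,\ c,\ 1+\mu\tau). \tag{14}$$

When a method returns $\hat u$, we append the query $\hat u-(M\hat u+q)$. Let $p$ be its answer and $u^*$ a solution. The projection inequality gives $(e(\hat u)-M\hat u-q)^T(p-u^*)\ge0$. Substituting $\hat u=p+e(\hat u)$ and using semidefiniteness, we obtain

$$(1+\|M\|)\,\|e(\hat u)\|\,\|p-u^*\|\ge(Mu^*+q)^T(p-u^*). \tag{15}$$

To prove (7), we construct the answers one at a time. The tool is an extension lemma in the manner of Minty [14]. A pair $(w,\beta)$ represents the half-space $\{u:w^Tu\ge\beta\}$.

**Lemma 4.** *Let $\mathcal V\subset E$ be nonempty and convex, let $\mathcal H\subset E\times\mathbb R$ be a convex cone containing zero, and let $z\in E$. Suppose that*

$$w^Tv-\beta+\tfrac14\|z+w-v\|^2\ge0\qquad\text{for all }v\in\mathcal V,\ (w,\beta)\in\mathcal H. \tag{16}$$

*Then some $p\in E$ satisfies $w^Tp\ge\beta$ for all $(w,\beta)\in\mathcal H$ and $(p-z)^T(v-p)\ge0$ for all $v\in\mathcal V$.*

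*Proof.* The function $\mathcal L(p;v,w,\beta)=(p-z)^T(p-v)+\beta-w^Tp$ is affine in $(v,w,\beta)$. Its minimum over $p$ is the negative of the left side of (16). By the minimax theorem, any finitely many of the closed balls $\{p:\mathcal L\le0\}$ have a common point. By compactness, all of them do. Taking $(w,\beta)=0$ gives the second assertion, and taking large multiples of $(w,\beta)$ gives the first. □

*Proof of (7).* We maintain a tentative solution $(c,0,0)$ and a step length $r$, initially $c=0$ and $r=1/k$. Whenever we answer a query $z$ by $p$, we record the point $p$. If $p\ne z$, we also record the half-space $(p-z,(p-z)^Tp)$.

Points and half-spaces will both be called *objects*. Relative to $c$, each object has coordinates $(\theta,a,b,s)$:

| object | $\theta$ | $a$ | $b$ | $s$ |
|---|---|---|---|---|
| point $(x,y,\tau)$ | $1$ | $x-c$ | $y$ | $\mu c^T(x-c)+c^Ty+\tau$ |
| half-space $((\xi,\eta,\theta),\beta)$ | $\theta$ | $\eta-\theta c$ | $\xi-\theta\mu c$ | $\xi^Tc-\beta$ |

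For a point, $s\ge0$ is inequality (2) at the tentative solution. For a half-space, $s\ge0$ says that it contains the tentative solution. For a point $u$ and a half-space $H=(w,\beta)$, direct substitution gives

$$w^Tu-\beta=s_H+\theta_Hs_u+a_u^Tb_H+a_H^Tb_u. \tag{17}$$

Define the *size* $\sigma>0$ and the *weight* $\omega$ of a recorded object by
$$\sigma^2=r^2\left(\theta^2r^2+\frac{\|a\|^2}k+\|b\|^2\right),\qquad\omega=\frac{\sigma^2}{s^2}.$$
Put $\kappa=1/50$. We maintain three conditions.

(A) Every recorded point lies in every recorded half-space.

(B) Every recorded object satisfies $s\ge\kappa\sigma$.

(C) The total weight $\Psi$ is at most $k/2000$.

An object is *heavy* if $\omega>1/100$, and *light* otherwise. Given a query $z=(z_x,z_y,z_\tau)$, we move $c$ and then choose the answer. Moving orthogonally to the nearly violated constraints is an idea from discrepancy theory [1, 13].

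**Step 1: the direction.** Put $\tilde b=b+\mu a$ for points and $\tilde b=b$ for half-spaces. Then $r^2\|\tilde b\|^2\le2\sigma^2$. The quadratic forms
$$Q_1(d)=\sum_{\rm light}(r\,d^T\tilde b/s)^2,\qquad Q_2(d)=\sum_{\rm light}(r\,d^Ta/s)^2$$
on $\mathbb R^k$ have traces at most $2\Psi$ and $k\Psi$. Hence, on a subspace of codimension at most $k/4$,
$$Q_1(d)\le\frac{16\Psi}k\|d\|^2,\qquad Q_2(d)\le8\Psi\|d\|^2.$$
Require also that $d$ be orthogonal to $c$, $z_x$, $z_y$, and the vectors $a,b$ of all heavy objects. There are at most $k/20$ heavy objects, so a subspace of dimension at least $k/2$ remains.

In this subspace consider the symmetric polyhedron

$$r|d^Ta|\le s\qquad\text{for all light objects}. \tag{18}$$

If it is bounded, it has a vertex at which at least $k/2$ of these inequalities are tight. That vertex satisfies $k/2\le Q_2(d)\le8\Psi\|d\|^2$, so its norm exceeds 1. Thus, whether bounded or not, the polyhedron contains a unit vector $d$. We fix its sign in the next step.

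**Step 2: the move.** Put $c'=c+rd$ and $r'=\lambda r$, where $\lambda=1-L/k$ and $L$ is an absolute constant chosen below. Primes denote quantities relative to $(c',r')$. The labels heavy and light continue to refer to $(c,r)$.

Since $d^Tc=0$, we have $a'=a-\theta rd$, and
$$\begin{aligned}
b'&=b,&s'&=s+r\,d^T\tilde b-\mu r^2&&\text{for points},\\
b'&=b-\theta\mu rd,&s'&=s+r\,d^T\tilde b&&\text{for half-spaces}.
\end{aligned}$$
Using $|\theta|r^2\le\sigma\le s/\kappa$ and $\mu\le1/k$, we get
$$\frac{s'}s\ge1+\ell_1-\frac{50}k,\qquad\frac{\sigma'^2}{\sigma^2}\le\lambda^2\left(1+\ell_2+\frac2k\right).$$
Here $\ell_1=r\,d^T\tilde b/s$, and $\ell_2$ collects the terms linear in $d$ in $r^2(\|a'\|^2/k+\|b'\|^2)/\sigma^2$. Both vanish for heavy objects. For light objects, $|\ell_1|\le1/5$ and $|\ell_2|\le4/\sqrt k$. Therefore
$$\omega'\le\lambda^2\omega\left(1+\ell_2-2\ell_1+C_0(\ell_1^2+1/k)\right)$$
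with an absolute constant $C_0$.

Choose the sign of $d$ so that $\sum\omega(\ell_2-2\ell_1)\le0$. Since $\sum\omega\ell_1^2\le Q_1(d)\le16\Psi/k$, the new total weight is at most $\lambda^2(1+17C_0/k)\Psi$. Take
$$L=\max\{17C_0,\,4000/\kappa^2\},$$
and take $h_0$ so large that $k\ge2L$. Then the new total weight is at most $\lambda\Psi$, and no heavy weight increases. Light objects satisfy $s'\ge3s/4$ and $\sigma'\le s'$. In particular, (B) survives the move.

**Step 3: the answer.** Call a point or half-space *virtual* if its coordinates $(\theta,a^\circ,b^\circ,s^\circ)$ relative to $c'$ satisfy
$$\theta=1,\qquad(s^\circ/r')^2+\|a^\circ\|^2+k\|b^\circ\|^2\le\kappa^2r'^2.$$
The virtual objects of each kind form a convex set. By the Cauchy–Schwarz inequality, the minimum of (17) between a given object and the virtual objects of the other kind is exactly

$$s'-\kappa\sigma'. \tag{19}$$

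This is nonnegative for recorded objects, and at least $s'/2$ for light ones. Between two virtual objects, (17) is at least $-3\kappa r^2$.

Let $\mathcal V$ be the convex hull of the recorded and virtual points. Let $\mathcal H$ be the convex cone generated by the recorded and virtual half-spaces. We verify (16).

In representations of $v$ and $(w,\beta)$, let $t_1$ and $t_2$ be the total coefficients of the virtual objects. Let $S_1$ and $S_2$ be the respective sums of $s'$ over the light objects, multiplied by their coefficients. Put $t=\max\{t_1,t_2\}$ and $S=S_1+S_2$. By (A) and the preceding bounds,
$$w^Tv-\beta\ge\tfrac12(t_2S_1+t_1S_2)-3\kappa r^2t_1t_2\ge\min\{t_1,t_2\}\left(\tfrac12S-3\kappa r^2t\right).$$
This proves (16) if $S\ge6\kappa r^2t$.

Otherwise, use the map $\pi(x,y,\tau)=(d^Tx,d^Ty)$, applied to points and to normals of half-spaces. It vanishes on $z$ and on heavy objects. On a light object, (18) bounds its norm by $(s+\sigma)/r\le2s'/r$. It sends virtual points to within $\kappa r$ of $(r,0)$, and virtual normals to within $2\kappa r$ of $(0,r)$. Hence
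$$\|z+w-v\|\ge rt-3\kappa rt-2S/r\ge(1-15\kappa)rt=0.7\,rt.$$
As $w^Tv-\beta\ge-0.06\,r^2t^2$, condition (16) holds in this case too.

We answer with the point $p$ of Lemma 4. Then (A) persists, and (19) shows that the new objects satisfy (B). They add at most $2/\kappa^2\le L/2000$ to the total weight, so (C) persists.

**Step 4: the set.** After $N$ queries and the appended query, let $\Omega$ be the convex hull of $u^*=(c,0,0)$ and the recorded points. By (A) and (B), it lies in every recorded half-space. Thus all answers were true projections onto $\Omega$. By (B) and (14), $u^*$ solves (2). The step lengths sum to at most $1/L$, so the pair $(q,\Omega)$ is admissible.

Let $a,b,s,\sigma$ belong to the last answer $p$. Its last coordinate has absolute value at most $s+\|a\|+\|b\|$. Hence
$$\|p-u^*\|\le s+2\|a\|+2\|b\|\le s+4\sqrt k\,\sigma/r\le201\sqrt k\,s/r.$$
The right side of (15) equals $\nu s>0$. Therefore
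$$\|e(\hat u)\|\ge\frac{\nu r}{201\sqrt k\,(1+\|M\|)},\qquad r\ge\frac1k\exp\left(-\frac{2L(N+1)}k\right).$$
Since $k\ge h/16$, this proves (7). □

## 6. The lower bound for randomized methods

The preceding set depends on the queries, so it gives no bound for randomized methods. We now draw a set in advance, hiding an independent random linear system at each scale.

The first lemma treats a single system. As in [2], it rests on the fact that the unexplored part of the random matrix keeps its distribution.

**Lemma 5.** *There is an absolute constant $c_1>0$ such that the following holds for all large $k$. Let $O$ be a Haar distributed orthogonal $k\times k$ matrix. Fix $b_1\ne0$ and $1-3/k\le\rho_1<1$, and let $v=b_1+\rho_1Ov$. Suppose that at most $c_1k$ products with $O$ or $O^T$ are formed adaptively. Let $D$ be spanned by the vectors multiplied by $O$ and the results of the products with $O^T$. Then*
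$$\Pr\left(\operatorname{dist}(v,D)\ge\|b_1\|/4\right)\ge3/4.$$

*Proof.* At any time, $O$ is known on $D$. By invariance, its restriction $D^\perp\to(OD)^\perp$ is conditionally a Haar distributed isometry. An informative product thus reveals unit vectors $z\in D^\perp$ and $\zeta=Oz\in(OD)^\perp$. One of them is chosen, and the other is uniform on the unit sphere of a space of dimension at least $k/2$.

The component $p$ of $v$ in $D^\perp$ satisfies an equation

$$p=g+KOp, \tag{20}$$

where $g\in D^\perp$ and $K:(OD)^\perp\to D^\perp$ are known and $\|K\|<1$. Initially $g=b_1$ and $K=\rho_1I$. To obtain the next equation, put $X_0=z^TK\zeta$ and eliminate the $z$-component of $p$. This gives
$$g'=g+\frac{z^Tg}{1-X_0}(K\zeta-z),\qquad K'y=Ky+\frac{z^TKy}{1-X_0}(K\zeta-z)\quad(y\perp\zeta).$$
Both vectors are orthogonal to $z$. With $s=z^TKy/(1-X_0)$ we have $K(y+s\zeta)=K'y+sz$, so $\|K'\|<1$.

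We follow $\|g\|$ and $|\det K|$, the product of the singular values, stopping if either falls below half its initial value. The map $K'$ is a Schur complement in $K-z\zeta^T$. This fact and the formula for $g'$ give

$$\frac{|\det K'|}{|\det K|}=\frac{|1-X_1|}{1-X_0},\qquad\frac{\|g'\|^2}{\|g\|^2}=1+\frac{2X_2}{1-X_0}-\frac{X_3}{(1-X_0)^2}, \tag{21}$$

where
$$X_1=\zeta^TK^{-1}z,\qquad X_2=\frac{(z^Tg)(g^TK\zeta)}{\|g\|^2},\qquad X_3=\frac{(z^Tg)^2}{\|g\|^2}\left(1-\|K\zeta\|^2\right)\ge0.$$

Before stopping, $|\det K|\ge\rho_1^k/2$, which is bounded below by an absolute constant. Hence $\|K^{-1}\|\le1/|\det K|$ and $\operatorname{tr}(I-K^TK)\le-2\log|\det K|$ are bounded by absolute constants.

Each of $X_0,X_1,X_2$ is linear in the uniform vector. It therefore has conditional mean zero and variance $O(1/k)$. The conditional mean of $X_3$ is also $O(1/k)$: use its first factor if $z$ is uniform, and its second factor if $\zeta$ is uniform.

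Fix a small absolute $\eta>0$. By the inequalities of Chebyshev and Markov, if $c_1$ is small enough, then with probability at least $3/4$ the stopped sums satisfy
$$\left|\sum X_i\right|\le\eta\quad(i=0,1,2),\qquad\sum(X_0^2+X_1^2+X_2^2+X_3)\le\eta.$$
On this event, Taylor expansion in (21) shows that $\log|\det K|$ and $\log\|g\|$ change by $O(\eta)$ in total. For small $\eta$, stopping therefore does not occur. Finally, (20) gives $\operatorname{dist}(v,D)=\|p\|\ge\|g\|/2\ge\|b_1\|/4$. □

*Proof of (8).* Write the points of $E$ as $(w,\tau)$ with $w=(x,y)$. We say that such a point lies *over* $w$.

**Step 1: one scale.** On the subspace of vectors $w=(c,0)$, define the linear map $F(w)=(2c/k,c)$. Put
$$\sigma=\sqrt{1+4/k^2},\qquad\rho=\sigma-2/k,\qquad\beta=1+1/k.$$
Since $\sigma(1-\rho^2)/(1+\rho^2)=2/k$, an orthogonal $2\times2$ change of the two blocks gives coordinates $w=(a,a')$ in which this subspace and map are
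$$w[v]=(v,\rho v),\qquad F(w[v])=\sigma(v,-\rho v).$$

Fix $b$ with $\|b\|=1/(100k)$. For an orthogonal matrix $O$, let $v=(\beta I-\rho O)^{-1}b$ and $\bar w=w[v]$. Then $\|v\|\le1/100$, and both $\bar w$ and $F(\bar w)$ have norm at most $1/50$. Define
$$\chi(a,a')=\begin{cases}\sigma\left(\frac{\beta^2-1}2\|a\|^2-\beta b^Ta\right)&\text{if }\beta a-Oa'=b,\\+\infty&\text{otherwise},\end{cases}$$
$$\psi(w)=\max\left\{\|w\|,\ \tfrac12+\min_{w'}\left(\chi(w')+\tfrac14\|w-w'\|\right)\right\}.$$
On the domain of $\chi$ we have $\beta(a-v)=O(a'-\rho v)$. Together with the equation for $v$, this gives

$$\chi(w)-\chi(\bar w)+F(\bar w)^T(w-\bar w)=\sigma\frac{\beta^2-1}2\|a-v\|^2\ge\frac{\|w-\bar w\|^2}{3k}. \tag{22}$$

Consequently $\psi(\bar w)=\frac12+\chi(\bar w)$, where $|\chi(\bar w)|\le10^{-3}$. The function $\psi$ is convex, positive and 1-Lipschitz, and it equals $\|w\|$ for $\|w\|\ge1$. As a function of $(a,Oa')$, it does not depend on $O$.

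Put $\delta=1/(1000k)$ and $\Delta(w)=\psi(w)-\psi(\bar w)+F(\bar w)^T(w-\bar w)$. By (22),
$$\Delta(w)\ge\min_{w'}\left(\frac{\|w'-\bar w\|^2}{3k}+\frac{\|w-w'\|}5\right).$$
This is at least $\delta^2/(12k)$ when $\|w-\bar w\|=\delta$. Convexity and the Lipschitz bound now give

$$0\le\Delta(w)\le2\|w-\bar w\|,\qquad\Delta(w)\ge\frac\delta{12k}\|w-\bar w\|\quad\text{if }\|w-\bar w\|\ge\delta. \tag{23}$$

**Step 2: many scales.** Put $\lambda=\delta^2/(40k)$ and $r_j=\lambda^j$. Draw independent Haar matrices $O_1,\dots,O_\ell$, with corresponding $v_j$ and $\psi_j$. Starting from $w_1=0$ and $T_1=0$, define
$$\begin{aligned}
H_j(w)&=T_j(w)+r_j^2\left[\psi_j\big((w-w_j)/r_j\big)+2/\lambda\right],\\
w_{j+1}&=w_j+r_jw[v_j],\\
T_{j+1}(w)&=H_j(w_{j+1})-F(w_{j+1})^T(w-w_{j+1}).
\end{aligned}$$
By (23), $T_{j+1}$ supports $H_j$ at $w_{j+1}$.

Let $B_j$ be the closed ball of radius $r_j$ about $w_j$. Let $C_j$ be the closed ball of radius $\delta r_j$ about $w_{j+1}$. Then $B_{j+1}\subset C_j\subset B_j$, and

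$$H_{j+1}>H_j\ \text{ on }B_{j+1},\qquad H_{j+1}<H_j\ \text{ outside }C_j. \tag{24}$$

Indeed, on $B_{j+1}$ we have $H_j-T_{j+1}\le2r_jr_{j+1}<H_{j+1}-T_{j+1}$. At distance $sr_j$ from $w_{j+1}$, with $s\ge\delta$, we have
$$H_{j+1}-T_{j+1}=\lambda(s+2)r_j^2<\frac{\delta s}{12k}r_j^2\le H_j-T_{j+1}.$$
Put $H^{(j)}=\max_{i\le j}H_i$. By (24), $H^{(\ell)}=H^{(j)}$ outside $C_j$, and $H^{(j)}=H_j$ on a neighbourhood of $B_j$.

**Step 3: the set and its solution.** Put $\gamma=2/k-\mu$, so that $\gamma\ge1/k\ge\mu$. For a function $H$, define
$$\Omega(H)=\left\{(w,\tau):\ \tfrac\gamma2\|w\|^2+H(w)\le\tau+\tfrac\mu2\tau^2,\quad1+\mu\tau\ge0\right\}.$$

Each $\psi_j$ is a supremum of affine functions with slope at most 1 and value at zero in $[0,1]$. Summing geometric series shows that $w_j$ and $T_j(w_j)$ are $O(\lambda)$. Thus $H_j$ and $H^{(j)}$ are suprema of affine functions $s^Tw+t$ with $\|s\|,|t|=O(\lambda)$. This remains true if $\psi_j$ is replaced by the norm.

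For all these functions, $\Omega(H)$ is closed and convex. This is clear if $\mu=0$. If $\mu>0$, the set is an intersection of sets
$$1+\mu\tau\ge\left(1+\mu\gamma\|w\|^2+2\mu(s^Tw+t)\right)^{1/2}.$$
The quadratic under the root is everywhere positive, so its square root is convex.

Our random instance is $\Omega=\Omega(H^{(\ell)})$. Let $u^*=(w^*,\tau^*)$ be its lowest point over $w^*=w_{\ell+1}$. Then $\|u^*\|=O(\lambda)$, and $T_{\ell+1}$ supports $H^{(\ell)}$ at $w^*$. With $f=f(u^*)$ from (14), every $p=(w,\tau)\in\Omega$ therefore satisfies

$$f^T(p-u^*)\ge\tfrac\gamma2\|w-w^*\|^2-\tfrac\mu2(\tau-\tau^*)^2. \tag{25}$$

Applying (25) along the segment from $u^*$ to $p$ and approaching $u^*$ gives $f^T(p-u^*)\ge0$. So $u^*$ is a solution and the instance is admissible. Moreover,
$$f^T(p-u^*)\ge\min\left\{\tfrac15,\ \tfrac\gamma4\|w-w^*\|\right\}\|p-u^*\|.$$
If $|\tau-\tau^*|\le\frac12\|w-w^*\|$, this follows from (25). Otherwise it follows from nonnegativity and $\|f-(0,1)\|\le1/5$.

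By (15), there is now a constant $c_M>0$ with the following property. If $\|e(\hat u)\|\le c_M\lambda^\ell$, then the answer to the appended query lies over $C_\ell$.

**Step 4: the cost of one scale.** We use the local nature of projections. If two closed convex sets agree in an open region, and the projection of $z$ onto one lies in that region, then it is also the projection onto the other.

Fix $j$, the matrices $O_1,\dots,O_{j-1}$, and the random choices of the method. Its runs on $\Omega$ and on $\Omega(H^{(j)})$ agree until an answer lies over $C_j$, and this first happens at the same query in both runs.

We simulate the second run using products with $O_j$. Given a query, first project onto the set obtained from $\Omega(H^{(j)})$ by replacing $\psi_j$ with the norm. That set does not depend on $O_j$. If the result does not lie over $B_j$, it is the correct answer.

Otherwise the correct answer lies over $B_j$ and equals the projection onto $\Omega(H_j)$. Write $w-w_j=(a,a')$ and use the orthogonal coordinates $(a,O_ja',\tau)$. In them, $\Omega(H_j)$ depends on $O_j$ only through the coefficient of a linear term. One product gives that coefficient, a second transforms the query, and a product with $O_j^T$ transforms the answer back. We spend a fourth product on multiplying the block $a$ of the answer by $O_j$, so that $a\in D$. If the answer lies over $C_j$, then
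$$\operatorname{dist}(v_j,D)\le\|v_j-a/r_j\|\le\delta<\frac{\|b\|}{4\beta}.$$

Put $m=\lfloor c_1k/4\rfloor$. Call scale $j$ *cheap* if some answer lies over $C_j$ and fewer than $m$ answers over $B_j$ precede the first such answer. Lemma 5, with $\rho_1=\rho/\beta$ and $b_1=b/\beta$, shows that each scale is cheap with probability at most $1/4$.

**Step 5: counting.** Suppose that $\varepsilon\le c_M\lambda^\ell$ and that the method uses $N$ projections, where $N+1\le\ell m/4$. If it succeeds, the appended answer lies over every $C_j$. Each scale that is not cheap then accounts for at least $m$ answers over $B_j\setminus C_j$. These regions are disjoint, so at least $3\ell/4$ scales are cheap. By Markov's inequality, this has probability at most $1/3$.

Thus the method succeeds with probability at most $1/3$ on some fixed admissible pair. Take the largest $\ell\ge1$ with $\varepsilon\le c_M\lambda^\ell$; if there is none, (8) holds by the choice of $C_M$. Since $\log(1/\lambda)=O(\log k)$, we obtain (8). This completes the proof of Theorem 1. □

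## 7. Extensions and conclusions

Cutting planes help when the difficult directions are few. If the matrix is repeated many times, that advantage disappears and the optimal deterministic error can be found exactly. The argument also covers products of convex sets.

Partition $\{1,\dots,n\}$ into $m$ groups. Consider (1) for $U\in\mathbb R^{n\times d}$, with the Frobenius norm and the map $U\mapsto MU$. Let $\Omega=\Omega_1\times\dots\times\Omega_m$, where $\Omega_i$ constrains the block $U_i$ of rows in group $i$. Let $A$ and $W$ range over positive diagonal matrices, with constant entries $\alpha_i$ and $w_i$ on group $i$, for which $I+AM$ is nonsingular. Put
$$\rho=\inf_{A,W}\left\|W(I-AM)(I+AM)^{-1}W^{-1}\right\|.$$

**Theorem 3.** *Suppose that $\rho<1$ and that the infimum is attained at $A,W$. Write $|U|=\|W(I+AM)U\|_F$. Then each such equation has a unique solution $U^*$, and the iteration*

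$$U^{t+1}=U^t-2(I+AM)^{-1}\left(U^t-P_\Omega[U^t-A(MU^t+q)]\right),\qquad U^0=0, \tag{26}$$

*satisfies $|U^N-U^*|\le\rho^N|U^*|$.*

*Conversely, let $N\ge1$ and $0<\eta<1$, and let $d$ be sufficiently large. For every deterministic method using $N$ projections onto $\Omega$, there is an instance with $q=0$, affine sets $\Omega_i$ and $U^*\ne0$ on which its output satisfies*
$$|\hat U-U^*|\ge(1-\eta)\rho^N|U^*|.$$

*Proof.* With $\mathcal R=2P_\Omega-I$, iteration (26) reads
$$(I+AM)U^{t+1}=\mathcal R[(I-AM)U^t-Aq]-Aq.$$
The reflection $\mathcal R$ is nonexpansive on each block. Hence (26) is a contraction with factor $\rho$ in the norm $|\cdot|$. Its fixed points are the solutions, which proves the first assertion.

For the converse we may assume $\rho>0$. For $u\in\mathbb R^n$, put $x=(I+AM)u$ and $y=(I-AM)u$. The form
$$Q(u)=\sum_iw_i^2\left(\rho^2\|x_i\|^2-\|y_i\|^2\right)$$
is nonnegative and has a nontrivial kernel. Consider its gradients with respect to the parameters $w_i,\alpha_i$ at unit vectors of that kernel. Their convex hull contains zero. Otherwise a small change of the parameters would make $Q$ positive definite, contrary to the minimality of $\rho$.

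Up to positive factors, the two derivatives for group $i$ are
$$\rho^2\|x_i\|^2-\|y_i\|^2\qquad\text{and}\qquad\rho^2\|x_i\|^2-\|y_i\|^2+(1-\rho^2)x_i^Ty_i.$$
Collect suitably scaled kernel vectors as the columns of a nonzero matrix $V\in\mathbb R^{n\times s}$. Then $X=(I+AM)V$ and $Y=\rho^{-1}(I-AM)V$ satisfy

$$\|X_i\|_F=\|Y_i\|_F,\qquad\langle X_i,Y_i\rangle_F=0\qquad(i=1,\dots,m). \tag{27}$$

Take $K\ge2N$ and matrices $E_0,\dots,E_K\in\mathbb R^{s\times d}$ whose rows together are orthonormal. Put $X^j=XE_j$ and $Y^j=YE_j$, and define
$$\Omega_i=\tfrac12\left(X_i^0+\rho^{K+1}Y_i^K\right)+\operatorname{span}\{Y_i^j+X_i^{j+1}:0\le j<K\}.$$
The point
$$U^*=\sum_{j=0}^K\rho^jVE_j=\tfrac12\sum_{j=0}^K\rho^j(X^j+\rho Y^j)$$
belongs to $\Omega$. By (27), $AMU^*=\frac12\sum_j\rho^j(X^j-\rho Y^j)$ is blockwise orthogonal to the spanning vectors. So $U^*$ is the solution.

We choose the $E_j$ by the resisting argument of [15]. At query $t$, choose $E_{t-1}$ and $E_{K-t+1}$ with rows orthogonal to those of all queries so far and of the matrices already chosen. All later choices will also be orthogonal to this query. By (27), its projection then involves only matrices already chosen.

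After the output, choose $E_N,\dots,E_{K-N}$ in the same way, orthogonal also to the rows of $\hat U$. All this is possible if $d\ge s(K+1)+n(N+1)$. We obtain
$$\frac{|\hat U-U^*|^2}{|U^*|^2}\ge\frac{\sum_{j=N}^{K-N}\rho^{2j}}{\sum_{j=0}^K\rho^{2j}},$$
and the right side tends to $\rho^{2N}$ as $K\to\infty$. □

The use of optimal scalings to construct a worst case parallels the theory of time-varying structured uncertainty in robust control [19].

For one group and any positive definite $M$, the hypotheses of Theorem 3 hold automatically. The norm defining $\rho$ is then below 1 for every $\alpha>0$ and tends to 1 as $\alpha\to0$ or $\alpha\to\infty$. In this case (26) is the Peaceman–Rachford iteration [12]. It is also He's scaled Method 4 with the limiting relaxation factor 2, and $|\cdot|$ is the norm in which he analysed that method. Thus, in the limit of many copies of any such matrix, no deterministic choice of directions, step lengths or memory improves its worst-case error in that norm.

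Theorem 1 has several limitations. Its lower bounds are worst cases over all convex sets, so they do not apply to a set known in advance, such as the orthant. The constant $h_0$ supplied by the proof is very large. The method of Sect. 4 requires integrals in dimension up to $2h$, and we have not bounded its arithmetic cost. Finally, we do not know whether the factor $\log h$ between (7) and (8) reflects a real advantage of randomization.
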